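# Bayesian experimental design when experiments can fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized determinantal point processes turn any fractional Bayesian design into a random subset of experiments that is at least as good on average. The price is $d_A$ extra experiments, where $d_A$ is the effective dimension. We ask what the price becomes when each selected experiment fails independently with probability $\phi$, after the design is fixed. Up to an absolute constant, the answer for every $\phi$ and every spectrum is
$$D=d_A+\log_{1/\phi}\det(I+A^{-1}\Sigma),$$
where $A$ is the prior precision and $\Sigma$ is the expected information matrix of the design. This gives $(1+\epsilon)$-approximation algorithms for the expected A-, C-, D- and V-criteria at budget $k=\Omega(D/\epsilon+1/\epsilon^2)$, and the first term matches an integrality gap. The running time is polynomial in the signal-to-noise ratio. Polynomial dependence on its logarithm is achievable when experiments can be repeated, and is ruled out by NP-hardness when they cannot.

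## 1 Introduction

We are given $n$ candidate experiments $x_1,\dots,x_n\in\mathbb R^d$, the rows of a matrix $X$. Experiment $i$ returns $x_i^\top\theta$ plus standard Gaussian noise, and $\theta$ has a Gaussian prior with precision $A\succ0$. For a weight vector $w$, write $\Sigma_w=\sum_iw_ix_ix_i^\top$ and $|w|=\sum_iw_i$. We identify sets with their indicator vectors and put $\Sigma_X=X^\top X$.

Observing the experiments in $S$ leaves the posterior covariance $(A+\Sigma_S)^{-1}$. We score it by $f_A(\Sigma)=h\big((A+\Sigma)^{-1}\big)$, where $h$ is one of the following:

1. A-optimality: $h(C)=\operatorname{tr}C$;
2. C-optimality: $h(C)=c^\top Cc$ for a given $c\neq0$;
3. D-optimality: $h(C)=(\det C)^{1/d}$;
4. V-optimality: $h(C)=\frac1n\operatorname{tr}(XCX^\top)$.

In each case $h$ is concave, monotone and homogeneous of degree one, and $f_A$ is convex.

Dereziński, Liang and Mahoney [DLM19] showed that any $w\in[0,1]^n$ can be rounded to a random set $S$ with
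$$\mathbb E f_A(\Sigma_S)\le f_A(\Sigma_w),\qquad \mathbb E|S|\le|w|+d_A(\Sigma_w),$$
where $d_A(\Sigma)=\operatorname{tr}\big(\Sigma(A+\Sigma)^{-1}\big)$. Their set is the union of a Bernoulli sample and a small determinantal sample. The second part measures each important direction about once, so losing one of its points can ruin the design. We study how much redundancy is needed to tolerate such losses.

**Design with failures.** Fix $\phi\in(0,1)$ and let $\rho=1-\phi$. Let $R\subseteq[n]$, the set of experiments that would succeed, contain each index independently with probability $\rho$. Without seeing $R$, we want to minimize
$$F(S)=\mathbb E_R\,f_A(\Sigma_{S\cap R})\quad\text{over }S\subseteq[n]\text{ with }|S|=k .$$
The prior is essential here, since $F$ would be infinite for $A=0$.

**Optimal value and relaxation.** Call the minimum $\mathrm{OPT}_k$. The objective extends to the convex function $F(w)=\mathbb E_R\,f_A\big(\sum_{i\in R}w_ix_ix_i^\top\big)$. Let $F_k^*\le\mathrm{OPT}_k$ be its minimum over $w\in[0,1]^n$ with $|w|\le k$.

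**Question 1:** How many extra experiments does a subset need in order to match $F(w)$?

**Question 2:** For which $k$ can we approximate $\mathrm{OPT}_k$ within $1+\epsilon$?

Both answers involve the following quantity.

**Definition 1.** Let $\Gamma_A(\Sigma)=\ln\det(I+A^{-1}\Sigma)$ and $\beta=\ln(1/\phi)$. The *effective dimension under failures* is
$$D(\Sigma)=d_A(\Sigma)+\Gamma_A(\Sigma)/\beta .$$

Both terms are monotone in $\Sigma$, and $\Gamma_A$ is twice the information gain. Let $\kappa=\lambda_{\max}(I+A^{-1}\Sigma_X)$, which measures the signal-to-noise ratio. For $\Sigma\preceq\Sigma_X$ we have $\Gamma_A\le(1+\ln\kappa)\,d_A$. So $D\le2d_A$ when $\phi\le1/(e\kappa)$, while for constant $\phi$ the information gain takes over the role of dimension.

**Theorem 1.** Let $f_A$ be A/C/D/V-optimality. For every $w\in[0,1]^n$ there is a random set $S\subseteq[n]$ such that
$$\mathbb E F(S)\le F(w)\qquad\text{and}\qquad \mathbb E|S|\le|w|+13\,D(\rho\Sigma_w).$$

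**Remark.** Sampling $S$ takes $O(n)$ submodular minimizations in expectation, and the sampler does not depend on the criterion. Running times are measured in real arithmetic, with logarithms allowed.

**Theorem 2.** Let $f_A$ be A/C/D/V-optimality and $\epsilon\in(0,1)$. There is an absolute constant $C_0$ such that, if
$$k\ \ge\ C_0\Big(\frac{D(\rho\Sigma_X)}{\epsilon}+\frac1{\epsilon^2}\Big),$$
then in expected time $\mathrm{poly}(n,d,\kappa,1/\epsilon)$ we can find a set $S$ of size $k$ which, with probability at least $3/4$, satisfies
$$F(S)\le(1+\epsilon)F_k^*\le(1+\epsilon)\,\mathrm{OPT}_k .$$

One might hope to use the simpler relaxation $f_A(\rho\Sigma_w)$, but its gap is unbounded. For example, take $d=1$, $A=1$, one very long vector and all other vectors zero. The simpler relaxation is then close to $0$, while $F\ge\phi$. This obstacle disappears if experiments may be repeated, with attempts failing independently. In that setting we also get the constant $1$.

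**Theorem 3.** Suppose repetitions are allowed. For every $w\ge0$ there is a random multiset $S$ such that
$$\mathbb EF(S)\le f_A(\rho\Sigma_w)\qquad\text{and}\qquad\mathbb E|S|\le|w|+D(\rho\Sigma_w).$$
Let $w^*$ minimize $f_A(\rho\Sigma_w)$ over $w\ge0$ with $|w|\le k$. If $k\ge C_0(D(\rho\Sigma_{w^*})/\epsilon+1/\epsilon^2)$, then a $(1+\epsilon)$-approximate design can be found from $w^*$, with probability at least $3/4$, in expected time $\mathrm{poly}(n,d,k,1/\rho,\log\kappa)$.

The last theorem shows that $D$ is the right quantity.

**Theorem 4.** Parts (a) and (b) hold for every $\phi$, and for both A- and C-optimality.

(a) Let $\lambda_1,\dots,\lambda_d>0$ and $\eta>0$. There are an instance and weights $w$ such that $\rho A^{-1}\Sigma_w$ has eigenvalues $\lambda_1,\dots,\lambda_d$, and every random set or multiset with $\mathbb EF(S)\le F(w)$ has
$$\mathbb E|S|\ge|w|+\max\big\{d_A(\rho\Sigma_w),\ \Gamma_A(\rho\Sigma_w)/\beta\big\}-\eta .$$

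(b) Let $m\ge1$, $L\ge\max\{1,1/\beta\}$ and $k\ge mL$ be integers. There is an instance in dimension $m+1$ with $mL\le D(\rho\Sigma_X)\le18mL$ and $\mathrm{OPT}_k\ge\big(1+\frac{mL}{10k}\big)F_k^*$.

(c) For C-optimality without repetitions and $\phi=1/2$, finding a $3/2$-approximate design is NP-hard. This remains true when $k\ge D(\rho\Sigma_X)^a$, for any constant $a$.

The maximum in (a) is at least $D/2$, so Question 1 is answered up to a constant factor for every spectrum. With repetitions, the answer is $\Gamma_A/\beta$ up to an additive $d_A$. Part (b) shows that any rounding of the relaxation needs the term $D/\epsilon$. Part (c) shows that $\kappa$ cannot be replaced by $\log\kappa$ in Theorem 2 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not claim that the term $1/\epsilon^2$ is necessary; it matters only when $D<1/\epsilon$.

| | Criteria | Failures | $k=\Omega(\cdot)$ |
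|---|---|---|---|
| [ALSW21] | A, C, D, E, G, V | no | $d/\epsilon^2$ |
| [LZ22] | A, D (no prior) | no | $d/\epsilon$ |
| [DLM19] | A, C, D, V | no | $d_A/\epsilon+\log(1/\epsilon)/\epsilon^2$ |
| **this paper** | A, C, D, V | any $\phi$ | $D/\epsilon+1/\epsilon^2$ |

*Table 1: Budgets that suffice for a $(1+\epsilon)$-approximation without repetitions.*

## 2 Related work

Randomly missing observations are an old concern in design. They were considered by Herzberg and Andrews [HA76], and Imhof, Song and Wong [ISW02] optimize a series approximation of the expected covariance. White et al. [WSK+26] recently treated sensor failure numerically, through relaxed criteria.

The expected information gain is submodular, so greedy selection approximates it within $1-1/e$ (see [AN16]). That guarantee concerns the logarithm of a determinant and does not give a constant ratio for the criteria above. We know of no earlier $(1+\epsilon)$-approximation for them under failures. The rounding methods of [NST19, DLM19, ALSW21, LZ22] assume that every selected experiment is observed.

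Our proofs build on the regularized determinantal point process (DPP) of [DLM19], which is closely related to proportional volume sampling [NST19]. We also borrow the following ideas.

- Lemma 5 is the concavity of the Riccati update. It was used for Kalman filtering with lost observations [SSF+04] and for randomly pivoted Cholesky [CETW25].
- Comparing a DPP with a product measure through void probabilities goes back to Lyons and Steif [LS03].
- The induction in Lemma 7 is modeled on rate splitting for Gaussian multiple-access channels [RU96].
- The walk in Section 4 is a localization scheme in the sense of [CE22].

## 3 Regularized DPPs and independent failures

This section gives a condition under which independently surviving experiments are as good as a fractional design.

For $p\in[0,1]^n$, let $Z_p=A+\Sigma_p$ and $P=\operatorname{diag}(p)$. The regularized DPP is
$$\mu_p(S)=\frac{\det(A+\Sigma_S)}{\det Z_p}\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i).$$
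Write $T\sim\mathrm{DPP}(K)$ if $\Pr(J\subseteq T)=\det K_{J,J}$ for all $J$. Write $\mathrm{Bern}(p)$ for independent sampling with probabilities $p$. We use three facts from [DLM19].

- **(F1)** $\mu_p$ is a probability distribution.
- **(F2)** If $S\sim\mu_p$, then $\mathbb E(A+\Sigma_S)^{-1}\preceq Z_p^{-1}$.
- **(F3)** The union of independent samples from $\mathrm{Bern}(p)$ and $\mathrm{DPP}(P^{1/2}XZ_p^{-1}X^\top P^{1/2})$ has law $\mu_p$.

Let $p^{-J}$ be $p$ with the coordinates in $J$ set to zero. By (F1), the probability that a sample from $\mu_p$ avoids $J$ is
$$v_p(J)=\frac{\det Z_{p^{-J}}}{\det Z_p}\prod_{j\in J}(1-p_j),\qquad\text{so}\qquad v_p(J\cup J')=v_p(J)\,v_{p^{-J}}(J').\tag{1}$$
For $B\succeq0$, the ratio $\det(Z+B)/\det Z$ is nonincreasing in $Z$. Hence $v_p(J)$ is nondecreasing in $p_i$ for $i\notin J$. Together with (1), this shows that $\ln v_p$ is submodular when all $p_i<1$.

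The first lemma says that a guarantee such as (F2) remains valid after more information is added.

**Lemma 5.** Let $M$ be a random psd matrix with $\mathbb E(A+M)^{-1}\preceq(A+\Sigma)^{-1}$. For every $B\succeq0$,
$$\mathbb E(A+M+B)^{-1}\preceq(A+\Sigma+B)^{-1}\qquad\text{and}\qquad\mathbb Ef_A(M+B)\le f_A(\Sigma+B).$$

*Proof.* The Woodbury identity gives
$$y^\top(C^{-1}+B)^{-1}y=\min_z\ (y-B^{1/2}z)^\top C\,(y-B^{1/2}z)+\|z\|^2 .\tag{2}$$
So $C\mapsto(C^{-1}+B)^{-1}$ is concave and monotone. Jensen's inequality with $C=(A+M)^{-1}$ proves the first claim. The second follows because $h$ is concave and monotone. ∎

Next we write a regularized DPP as a mixture of two others. For a fixed coordinate $i$, let $p^t$ be $p$ with $p_i$ replaced by $t$.

**Lemma 6.** Let $p_i=(1-a)s+at$ with $a,s,t\in[0,1]$, and put $\alpha=a\det Z_{p^t}/\det Z_p$. Then $\alpha\in[0,1]$, and
$$\mu_p=(1-\alpha)\mu_{p^s}+\alpha\mu_{p^t},\qquad Z_p^{-1}=(1-\alpha)Z_{p^s}^{-1}+\alpha Z_{p^t}^{-1}.$$

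*Proof.* The quantities $\det Z_p$, $\det(Z_p)\mu_p(S)$ and $\det(Z_p)Z_p^{-1}$ are all affine in $p_i$. ∎

We can now prove the main result of this section.

**Lemma 7.** Let $p\in[0,1]^n$ and $u\in[0,1)^n$ satisfy
$$v_p(J)\ge\prod_{j\in J}(1-u_j)\qquad\text{for all }J\subseteq[n].\tag{3}$$
If $U\sim\mathrm{Bern}(u)$, then $\mathbb E(A+\Sigma_U)^{-1}\preceq Z_p^{-1}$.

*Proof.* We use induction on $n$, for all priors at once. The case $n=0$ is trivial. Call $J$ *tight* if (3) holds for it with equality.

Suppose first that some $J\ne\emptyset,[n]$ is tight. The experiments in $J$, with prior $Z_{p^{-J}}$, have void probabilities $v_p(J')$ for $J'\subseteq J$, so they satisfy (3). The experiments outside $J$, with prior $A$, satisfy (3) by (1) and tightness. By induction,
$$\mathbb E(Z_{p^{-J}}+\Sigma_{U\cap J})^{-1}\preceq Z_p^{-1},\qquad \mathbb E(A+\Sigma_{U\setminus J})^{-1}\preceq Z_{p^{-J}}^{-1}.$$
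Condition on $U\cap J$ and apply Lemma 5 to the second inequality, with $B=\Sigma_{U\cap J}$. The first inequality then finishes this case.

In general, we vary the coordinate $i=n$. Let $s$ be the smallest value in $[0,p_n]$ for which $p^s$ satisfies all the constraints with $n\notin J$. Apply Lemma 6 with this $s$ and $t=1$. For $J\ni n$ it gives
$$v_p(J)=(1-\alpha)\,v_{p^s}(J).$$
Taking $J=\{n\}$ shows that $\alpha\le u_n<1$. Define $u'$ by $1-u_n'=(1-u_n)/(1-\alpha)$ and $u'_j=u_j$ for $j<n$. Then $(p^s,u')$ satisfies (3).

We can generate $U$ by choosing between two branches.

- With probability $\alpha$, include $n$ and sample the other indices according to $u$. With prior $A+x_nx_n^\top$, their void probabilities are $v_{p^1}(J)\ge v_p(J)$. By induction, the expected inverse is at most $Z_{p^1}^{-1}$.
- With probability $1-\alpha$, sample $U\sim\mathrm{Bern}(u')$. If $s=0$, discard experiment $n$ and use induction. If $s>0$, minimality of $s$ makes some nonempty $J\not\ni n$ tight, and the first case applies. Either way, the expected inverse is at most $Z_{p^s}^{-1}$.

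By Lemma 6, the two bounds average to $Z_p^{-1}$. ∎

Call $p$ **$\psi$-safe** if $v_p(J)\ge\psi^{|J|}$ for all $J$. If $p$ is $\phi$-safe, Lemma 7 shows that selecting its whole support is as good as $\Sigma_p$, despite the failures. It remains to select fewer experiments without losing safety.

## 4 Guarantees for design with failures

The rounding algorithm maintains a selected set $S$ and weights $p\in[0,\rho]^n$ that vanish on $S$. It starts from $S=\emptyset$ and $p=\rho w$. We abbreviate
$$\Gamma(p)=\Gamma_A(\Sigma_p),\qquad \ell_i=p_i\,x_i^\top Z_p^{-1}x_i\in[0,1],\qquad d(p)=d_A(\Sigma_p)=\sum_i\ell_i .$$
Let $\bar p=1-\phi^{1/6}$, and call $i$ *fractional* if $0<p_i<\bar p$. There are three operations.

> **Peel($\psi$).** Find $J$ minimizing $v_p(J)/\psi^{|J|}$. Set $S\leftarrow S\cup J$ and $p\leftarrow p^{-J}$.
>
> **Move.** Take the fractional $i$ with the smallest $\ell_i$. Put $\delta=\min\{p_i,\bar p-p_i\}$ and $a=\delta\ell_i/p_i$. Set $p_i\leftarrow p_i\pm\delta$ with probabilities $(1\pm a)/2$.
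>
> **Finish** (for $\phi$-safe $p$). Start from $u=(\rho,\dots,\rho)$. For $i=1,\dots,n$, lower $u_i$ as far as (3) allows. Add each $i$ to $S$ independently with probability $u_i/\rho$, and set $p\leftarrow0$.

Peel takes one submodular minimization and Finish takes $n$, so both run in polynomial time [IFF01]. We combine the operations in two ways.

> **Procedure I.** Peel($\phi$), then Finish.
>
> **Procedure II** (for $\beta\ge6$ and all $\rho w_i\le\bar p$). Let $\psi=\phi^{1/3}$ and run Peel($\psi$). While some fractional $i$ has $\ell_i\le\frac12$, run Move and then Peel($\psi$). Then Finish.

To measure quality, fix $B\succeq0$ and define the value of a state as
$$V(S,p)=\mathbb E_R\,f_A(B+\Sigma_{S\cap R}+\Sigma_p).$$

**Lemma 8.** For $\psi\in(0,1)$, the set $J$ chosen by Peel($\psi$) lies in the support of $p$. The vector $p^{-J}$ is $\psi$-safe, and
$$\Gamma(p)-\Gamma(p^{-J})\ge\sum_{j\in J}\ln\frac{1-p_j}{\psi}.\tag{4}$$
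If $p$ is $\phi$-safe, then Peel($\psi$) does not increase $V$.

*Proof.* Deleting an index of weight zero from $J$ would lower the ratio, so $J$ contains no such index. By (1) and minimality,
$$v_{p^{-J}}(J')=\frac{v_p(J\cup J')}{v_p(J)}\ge\psi^{|J'\setminus J|}\ge\psi^{|J'|}.$$
Comparison with the empty set gives $v_p(J)\le\psi^{|J|}$, which is (4).

If $p$ is $\phi$-safe, apply Lemma 7 to the experiments in $J$, with prior $Z_{p^{-J}}$ and $u_j=\rho$. This gives $\mathbb E(Z_{p^{-J}}+\Sigma_{J\cap R})^{-1}\preceq Z_p^{-1}$. Since $J\cap R$ is independent of $S\cap R$, Lemma 5 proves the last claim. ∎

**Lemma 9.** Finish selects only from the support of $p$ and does not increase $V$ in expectation. Moreover, there are $z_i\ge0$ with
$$\sum_iz_i=\Gamma(p)\qquad\text{and}\qquad0\le u_i-p_i\le(1-p_i)z_i .$$

*Proof.* The constraint for $J=\{i\}$ gives $u_i\ge p_i$. Once $u_i$ has been lowered, $i$ lies in a tight set, and this set stays tight. If $p_i=0$, comparing that set with the same set without $i$ forces $u_i=0$. The claim about $V$ now follows from Lemmas 7 and 5.

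The function $J\mapsto\ln v_p(J)-\sum_{j\in J}\ln(1-u_j)$ is submodular and nonnegative, so its zeros are closed under union. Hence $[n]$ is tight. This says that the numbers $z_i=\ln\frac{1-p_i}{1-u_i}$ sum to $\Gamma(p)$. Finally, $u_i-p_i=(1-p_i)(1-e^{-z_i})\le(1-p_i)z_i$. ∎

The next lemma is the main step of the proof.

**Lemma 10.** Put $\Gamma_0=\Gamma(\rho w)$ and $d_0=d(\rho w)$. For every $B\succeq0$, both procedures return a set with
$$\mathbb E f_A(B+\Sigma_{S\cap R})\le\mathbb E f_A\Big(B+\sum_{i\in R}w_ix_ix_i^\top\Big).\tag{5}$$

(i) If $1-\rho w_i\le b$ on the support of $w$, then Procedure I has $\mathbb E|S|\le|w|+\max\{1/\beta,\,b/\rho\}\,\Gamma_0$.

(ii) Procedure II has $\mathbb E|S|\le|w|+13d_0+6\Gamma_0/\beta$. It makes at most $4n$ moves in expectation.

*Proof.* **Termination.** In a move, $a\le\ell_i\le\frac12$, and one of the two outcomes puts $p_i$ in $\{0,\bar p\}$. So the number $m$ of fractional indices, which never grows, drops with probability at least $\frac14$. This bounds the expected number of moves and justifies optional stopping below.

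**Quality.** Let $J$ be the first peeled set. On the right side of (5), average over $R\setminus J$ using Jensen's inequality, and then raise the weights in $J$ to $1$. This shows that the value after the first Peel is at most the right side of (5).

We claim that no later operation increases $V$ in expectation. For Finish this is Lemma 9, since a $\psi$-safe vector is $\phi$-safe. A move multiplies $\det Z_p$ by $1\pm a$, so its probabilities are those of Lemma 6. It therefore preserves $Z_p^{-1}$ in expectation, and Lemma 5 applies.

For the later Peels, Lemma 8 requires that a move take a $\psi$-safe vector $p$ to a $\phi$-safe vector $p^t$. We have $1-t\ge\sqrt\psi$ and $\sqrt\psi\le\frac23$. So for nonempty $J$,
$$v_{p^t}(J)\ge v_{p^t}(J\cup\{i\})=v_p(J\cup\{i\})\,\frac{1-t}{1-p_i}\,\frac{\det Z_p}{\det Z_{p^t}}\ge\psi^{|J|+1}\cdot\sqrt\psi\cdot\tfrac23\ge\psi^{|J|+2}\ge\phi^{|J|}.$$
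This proves (5).

**Size of Procedure I.** By concavity, $\ln\frac{1-\rho t}{\phi}\ge\beta(1-t)$ for $t\in[0,1]$. Let $p$ be the vector left after peeling $J$. Then (4) gives
$$|J|\le\sum_{j\in J}w_j+\frac{\Gamma_0-\Gamma(p)}{\beta}.$$
By Lemma 9, Finish adds at most $\sum_{i\notin J}w_i+b\,\Gamma(p)/\rho$ experiments in expectation. Adding the two bounds proves (i).

**Size of Procedure II.** We use three supermartingales.

The first is $d(p)=d-\operatorname{tr}(AZ_p^{-1})$. It is preserved in expectation by Move and does not increase under Peel.

The second is the expected size of a sample from $\mu_p$,
$$\sigma(p)=\sum_i\big(1-v_p(\{i\})\big)=\sum_i\big(p_i+(1-p_i)\ell_i\big).$$
By Lemma 6, it is preserved in expectation by Move. When $J$ is peeled, each remaining $\ell_i$ can only grow. Their total growth is at most $\sum_{j\in J}\ell_j$, because $d(p)$ does not increase. The deleted terms of $\sigma$ sum to at least $\sum_{j\in J}\ell_j$. So $\sigma$ does not increase under Peel.

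The third is
$$\Psi=\Gamma(p)+\tfrac\beta6|S|+9H\big(d(p),m\big),\qquad H(y,m)=\frac{ym}{y+m},\quad H(0,0)=0 .$$
The function $H$ is concave, nondecreasing in both arguments, and at most $y$. Each term in (4) is at least $\ln(\sqrt\psi/\psi)=\beta/6$, so Peel does not increase $\Psi$. In a move, $\Gamma(p)$ grows in expectation by
$$\sum_\pm\tfrac{1\pm a}2\ln(1\pm a)\le a^2\le\ell_i^2 .$$
The choice of $i$ gives $\ell_i\le d(p)/m$, and hence
$$\partial_mH=\Big(\frac{d(p)}{d(p)+m}\Big)^2\ge\Big(\frac{\ell_i}{1+\ell_i}\Big)^2\ge\tfrac49\ell_i^2 .$$
In expectation, the move leaves $d(p)$ unchanged and lowers $m$ by at least $\frac14$. By concavity, it lowers $H$ by at least $\ell_i^2/9$ in expectation. Thus $\Psi$ is a supermartingale.

Let $(S',p)$ be the state just before Finish. The three supermartingales give
$$\mathbb E\,d(p)\le d_0,\qquad \mathbb E|p|\le\rho|w|+d_0,\qquad \mathbb E\Big[|S'|+\tfrac6\beta\Gamma(p)\Big]\le\tfrac6\beta(\Gamma_0+9d_0).$$
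At this point every fractional index has $\ell_i>\frac12$, so there are at most $2d(p)$ of them. Every other index in the support has $1-p_i=\phi^{1/6}$. Lemma 9 then gives
$$|u|\le|p|+2d(p)+\phi^{1/6}\Gamma(p).$$
For $\beta\ge6$ we have $\rho>0.99$ and $\beta\phi^{1/6}\le6/e$, so
$$\phi^{1/6}/\rho\le3/\beta.\tag{6}$$
Therefore
$$\mathbb E|S|=\mathbb E\Big[|S'|+\frac{|u|}\rho\Big]\le|w|+\frac{3d_0}\rho+\frac6\beta(\Gamma_0+9d_0)\le|w|+13d_0+\frac{6\Gamma_0}\beta .\qquad∎$$

**Proof of Theorem 1.** If $\beta<6$, run Procedure I. Since $1/\beta\le1/\rho\le7/\beta$, Lemma 10(i) with $b=1$ suffices.

If $\beta\ge6$, split the indices into those with $\rho w_i\le\bar p$ and the rest. Run Procedure II on the first group and, independently, Procedure I on the second. Return the union. Applying (5) to one group at a time, with $B$ equal to the contribution of the other, gives $\mathbb EF(S)\le F(w)$.

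For the second group we may take $b=\phi^{1/6}$. By Lemma 10, (6) and monotonicity of $d_A$ and $\Gamma_A$,
$$\mathbb E|S|-|w|\le13\,d_A(\rho\Sigma_w)+9\,\Gamma_A(\rho\Sigma_w)/\beta .\qquad∎$$

**Proof of Theorem 2.** We first show that the set in Theorem 1 satisfies
$$\mathbb E\big(|S|-|w|\big)_+\le\mathbb E|S|-|w|+\sqrt{\mathbb E|S|}.\tag{7}$$
Track the vector $y=\mathbf 1_S+p/\rho$, which runs from $w$ to the output. View Finish as raising $p/\rho$ to $u/\rho$ and then rounding one coordinate at a time. Each step either raises coordinates deterministically or changes one coordinate with nonnegative drift.

So $|S|-|w|$ is a nonnegative drift term plus a martingale. The conditional variance of each step is at most the expected increase of $\sum_iy_i^2$. The martingale therefore has variance at most $\mathbb E|S|$, which proves (7).

Put $\eta=\epsilon/30$, and choose $C_0$ so that $13D(\rho\Sigma_X)+\sqrt k\le\eta k/10$. Appendix A finds a feasible $\bar w$ with $\mathbb EF(\bar w)\le(1+\eta)F_k^*$. Round $w=(1-\eta)\bar w$ by Theorem 1.

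Then $\mathbb E|S|\le k$, and (7) gives $\mathbb E(|S|-(1-\eta)k)_+\le\eta k/10$. In particular, $\Pr(|S|>k)\le\frac1{10}$.

Homogeneity of $h$ gives $F(tw')\le F(w')/t$ for all $w'$ and $t\in(0,1]$. This has two consequences. First, $\mathbb EF(S)\le\frac{1+\eta}{1-\eta}F_k^*$. Second, every set has $F(S)\ge\min\{1,k/|S|\}F_k^*$. Hence
$$Y=\frac{F(S)}{F_k^*}-1+\frac{(|S|-k)_+}{k}$$
is nonnegative, and $\mathbb EY\le3\eta$. Markov's inequality gives $\Pr(Y>\epsilon)\le\frac1{10}$.

With probability at least $4/5$, then, $|S|\le k$ and $F(S)\le(1+\epsilon)F_k^*$. Padding $S$ to size $k$ does not increase $F$. If $|S|>k$, return any $k$ indices. ∎

**Proof of Theorem 3.** Facts (F2) and (F3) have a Poisson form, valid for all $p\ge0$. Form a multiset from $\mathrm{Poisson}(p_i)$ copies of each $i$ and an independent sample of $\mathrm{DPP}(P^{1/2}XZ_p^{-1}X^\top P^{1/2})$. Its expected posterior covariance is at most $Z_p^{-1}$. To see this, split each experiment into $N$ copies of weight $p_i/N$ and let $N\to\infty$. The image in $[n]$ of the determinantal part has the stated law for every $N$.

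Now put $p=\rho w$, and for $l\ge0$ define
$$A_l=A+\phi^l\Sigma_p,\qquad K_l=\phi^lP^{1/2}XA_l^{-1}X^\top P^{1/2}\preceq I .$$
Let $S$ consist of $\mathrm{Poisson}(w_i)$ copies of each $i$, together with independent samples $T_l\sim\mathrm{DPP}(K_l)$ for all $l\ge0$. Since $\frac{d}{dt}\Gamma_A(\phi^t\Sigma_p)=-\beta\,d_A(\phi^t\Sigma_p)$,
$$\mathbb E|S|-|w|=\sum_{l\ge0}d_A(\phi^l\Sigma_p)\le d_A(\Sigma_p)+\int_0^\infty d_A(\phi^t\Sigma_p)\,dt=D(\Sigma_p).$$

The survivors of $T_l$ have law $\mathrm{DPP}(\rho K_l)$. The survivors of the Poisson part split into independent Poisson samples with means $\rho\phi^lp$, one for each $l$. Let $M_l$ be the information matrix of the survivors assigned to level $l$.

These survivors are exactly the Poisson form above, for prior $A_{l+1}$ and weights $\rho\phi^lp$, because $A_{l+1}+\rho\phi^l\Sigma_p=A_l$. So $\mathbb E(A_{l+1}+M_l)^{-1}\preceq A_l^{-1}$. By Lemma 5 and induction,
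$$\mathbb E(A_{l+1}+M_l+\dots+M_0)^{-1}\preceq A_0^{-1}.$$
Letting $l\to\infty$ and applying $h$ gives $\mathbb EF(S)\le f_A(\rho\Sigma_w)$.

For the approximation guarantee, $|S|$ has variance at most its mean, so (7) holds. Also $F(S)\ge f_A(\rho\Sigma_S)$ by Jensen's inequality. The proof of Theorem 2 now applies, with $f_A(\rho\Sigma_{w^*})$ in place of $F^*_k$.

Finally, omitting the levels $l\ge L$ changes the output with probability at most $\phi^L\operatorname{tr}(A^{-1}\Sigma_p)/\rho$. This is below $1/20$ for some $L=O(\rho^{-1}\log(2k\kappa/\rho))$. ∎

## 5 Lower bounds

We prove parts (a) and (b) of Theorem 4 here. Part (c) is in Appendix B.

In both constructions $A=I$, every experiment is a multiple of a coordinate vector, and the criterion is $h(C)=\sum_j\omega_jC_{jj}$. All posterior covariances are diagonal, so this is C-optimality with $c_j=\sqrt{\omega_j}$. Rescaling the coordinates turns it into A-optimality without changing the spectrum of $A^{-1}\Sigma$. If a design makes $N_j$ attempts in direction $j$, that direction contributes at least $\omega_j\phi^{N_j}$ to $F$.

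**Proof of (a).** For each $j$, take $r$ copies of $\sqrt{r\lambda_j/\rho}\,e_j$, each with weight $r^{-2}$. Then $\rho\Sigma_w=\operatorname{diag}(\lambda_j)$. As $r\to\infty$, we have $|w|\to0$ and $F(w)\to\sum_j\omega_j/(1+\lambda_j)$.

- With $\omega_j=1$, we get $F(w)\to d-d_A$, while $F(S)\ge d-|S|$.
- With $\omega_j=1+\lambda_j$, we get $F(w)\to d$, while $e^t\ge1+t$ gives $F(S)\ge d+\Gamma_A-\beta|S|$.

Take expectations, and use whichever choice gives the larger bound. ∎

**Proof of (b).** Put $\gamma=mL/k\le1$, and let $B_N$ denote a $\mathrm{Binomial}(N,\rho)$ variable. The assumption on $L$ gives $\rho k\ge1-1/e$. The instance has:

- $k$ copies of $\sqrt b\,e_0$, where $b=1/(2\rho k)\le1$, with $\omega_0=1$;
- for each $j\in[m]$, $7L$ copies of $\sqrt M\,e_j$, where $M=10^5\phi^{-L}/(\rho L)$, with $\omega_j=\phi^{-L}L/k$.

The eigenvalues of $\rho\Sigma_X$ are $\frac12$ and, with multiplicity $m$, $7\cdot10^5\phi^{-L}$. So $mL\le D(\rho\Sigma_X)\le18mL$.

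Let $g(N)=\mathbb E(1+bB_N)^{-1}\le1$. For $N<k$, Jensen's inequality gives
$$g(N)-g(N+1)=\rho b\ \mathbb E\frac1{(1+bB_N)(1+b+bB_N)}\ge\frac1{2k}\cdot\frac4{15}\ge\frac1{8k}.$$
A direction $j\ge1$ with $N_j<L$ contributes at least $L/k$. A direction with $N_j\ge L$ takes at least $L$ attempts away from $e_0$. Hence
$$\mathrm{OPT}_k\ge g(k)+\gamma/8 .$$

For the relaxation, put weight $1-\gamma/100$ on each copy of $\sqrt b\,e_0$ and weight $1/700$ on every other experiment. Then $|w|=k$, and direction $0$ contributes at most $g(k)+\gamma/99$. Using $\mathbb E(1+B_N)^{-1}\le1/(\rho N)$, the expected variance in each direction $j\ge1$ is at most
$$\phi^{7L}+\frac{1400}{M}\,\mathbb E\frac1{1+B_{7L}}\le\phi^L(e^{-6}+0.002)\le\frac{\phi^L}{200}.$$
Therefore $F_k^*\le g(k)+\gamma/50$, and $\mathrm{OPT}_k/F_k^*\ge1+\gamma/10$. ∎

## A Solving the relaxation

For fixed $R$, let $g_R(w)=f_A(\sum_{i\in R}w_ix_ix_i^\top)$. This function is nonincreasing in each coordinate. Since $A+\Sigma_X\preceq\kappa A$, for $s\ge0$ we have
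$$g_R(w+s\mathbf 1)\ge\frac{g_R(w)}{1+s\kappa},\qquad g_R(w)\le f_A(0)\le\kappa f_A(\Sigma_X)\le\kappa F_k^* .$$
Hence $\|\nabla g_R\|_2\le\|\nabla g_R\|_1\le\kappa^2F_k^*$.

On a convex set of diameter $\Delta$, with stochastic gradients of norm at most $G$, the average of $t$ iterates of projected stochastic gradient descent has expected error at most $\Delta G/\sqrt t$ [NJLS09]. Here $\Delta\le\sqrt{2k}$. So $\lceil2k\kappa^4/\eta^2\rceil$ steps, each with a fresh sample of $R$, give $\mathbb EF(\bar w)\le(1+\eta)F_k^*$.

## B Proof of Theorem 4(c)

Given $m$ integer linear equations $a_i^\top z=r_i$ and an integer $g\le m$, it is NP-hard to decide whether some real $z$ violates at most $g$ of them [AK95].

Let $y_i=(a_i,-r_i)$, and let $e_*$ be the last coordinate vector. A subsystem is solvable exactly when its vectors $y_i$ do not span $e_*$. By Cramer's rule, there is a power of four $b$, of polynomial bit length, with the following property. For every subset of the $y_i$, either $e_*$ is a combination of them whose coefficients have squared norm at most $b$, or its squared distance from their span is at least $1/b$.

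**The instance.** Put $t=4m+40$ and $\omega=2^{-t(g+1/2)}$. Let $k$ be a multiple of $10$ that is a sufficiently large polynomial in the input size. Let $M$ be the least power of four above $2^{20}b^2k/\omega$. Add a new coordinate $e_0$, and take $A=I$ and $c=e_*+\sqrt\omega\,e_0$. The experiments are:

- $t$ copies of each $\sqrt M\,y_i$;
- $k$ copies of $\sqrt b\,e_*$;
- $k$ copies of $\sqrt b\,e_0$.

The quantity $D(\rho\Sigma_X)$ is at most $\log k$ times a fixed polynomial in the input size. So we can ensure $k\ge D(\rho\Sigma_X)^a$.

Let $\pi$ be the probability that, when all copies of the $y_i$ are selected, their survivors do not span $e_*$. In a yes-instance, $\pi\ge2^{-tg}\ge2^{20}\omega$. In a no-instance, $\pi\le2^m2^{-t(g+1)}\le2^{-20}\omega$. Call $e_*$ *dominant* in the first case and $e_0$ dominant in the second. Put $\Pi=\max\{\pi,\omega\}$.

**Lower bound.** Suppose a design uses $N_*$ copies of $\sqrt b\,e_*$ and $N_0$ copies of $\sqrt b\,e_0$. When the surviving $y_i$ do not span $e_*$, formula (2) shows that they leave variance at least $1/b$ in that direction. Jensen's inequality then gives
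$$F(S)\ge\frac{\pi}{b(1+N_*/2)}+\frac{\omega}{b(1+N_0/2)} .$$
So, for large $k$, a design that gives at most $k/2$ experiments to the dominant direction has $F(S)\ge3.95\,\Pi/(bk)$.

**Upper bound.** Select all $tm\le k/10$ copies of the $y_i$. Give $0.8k$ experiments to the dominant direction and $0.1k$ to the other one.

When the surviving $y_i$ span $e_*$, the variance in that direction is at most $b/M$. Moreover, for $N\ge k/10$ and $k\ge(\ln b)^2$,
$$\mathbb E(1+bB_N)^{-1}\le\frac{2+o(1)}{bN}\qquad(k\to\infty).$$
Hence $\mathrm{OPT}_k\le2.6\,\Pi/(bk)$ for large $k$.

Since $3.95/2.6>3/2$, every $3/2$-approximate design spends more than half its budget on the dominant direction. It therefore decides the instance. ∎
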